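# A Sharp Background Threshold for Phase Retrieval with Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much background, that is, how large a common offset in the measured intensities, least-squares phase retrieval can bear before mirror descent acquires traps. The expected objective has no spurious local minimizer at any background level. For a unit signal in $\mathbb R^n$ and $m\gg n\log n$ Gaussian measurements, we prove that the objective itself has a sharp transition at the level $\beta_*\sqrt{m/n}$, where $\beta_*=0.7974\ldots$ solves an explicit equation. Below this level there are exactly two local minimizers, whose correlation with the signal we compute, and mirror descent finds one of them from almost every initial point. Above it there are exponentially many spurious local minimizers, nearly orthogonal to the signal. The proof compares the objective with a spiked spherical 4-spin glass and locates the threshold of that model from both sides.

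## 1 Introduction

### 1.1 Problem statement and motivations

Let $\bar x\in\mathbb R^n$ be a unit vector, observed through
$$y_r=\langle a_r,\bar x\rangle^2+\epsilon_r,\qquad r=1,\dots,m .$$
Godeme, Fadili, Amra and Zerrad [1] estimate $\pm\bar x$ by running mirror descent on
$$f(x)=\frac1{4m}\sum_{r=1}^m\big(y_r-\langle a_r,x\rangle^2\big)^2 .$$
Their analysis singles out the noise mean $\tilde\epsilon=\frac1m\sum_r\epsilon_r\ge0$, which we call the *background*. For Gaussian $a_r$, they show that the background merely rescales the critical points of $\mathbb Ef$. The minimizers become $\pm\sqrt{1+\tilde\epsilon/3}\,\bar x$, and all other critical points remain strict saddles. This computation is valid for every $\tilde\epsilon\ge0$. Their theorem on $f$ itself, however, requires $\|\epsilon\|_\infty$ to be below a small constant.

Stray light and dark current produce noise whose mean is much larger than its fluctuations. It is therefore natural to ask: *how large can the background be before $f$ loses the benign landscape of its expectation?*

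### 1.2 Prior work

Without noise, the landscape is benign for $m\gtrsim n\log^3n$ [2], and for $m\gtrsim n\log n$ in the real case [3]. Small noise is treated in [1] for $m\gtrsim n\log^3n$. The error bounds for second-order critical points in [4] involve $\|\frac1m\sum_r\epsilon_ra_ra_r^\top\|$, so they do not control the direction of these points when $\tilde\epsilon$ is large.

The Kac–Rice method gives finer information on empirical risks [5]. It has produced sufficient conditions for the absence of spurious minimizers [6], and a predicted threshold for a normalized phase retrieval loss [7]. These are first moment computations, which cannot show that spurious minimizers exist.

Our limiting model is a spherical $p$-spin glass with a quadratic spike. Ros, Ben Arous, Biroli and Cammarota [8] studied it with replicas and predicted that its last spurious minima lie near the equator. Expected numbers of minima in spiked models are computed in [9–12], with the large deviation rate of Maïda [13] as a main tool. Without a spike, Subag [14] showed that the expected counts of [15] are typical.

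### 1.3 Contributions and relation to prior work

We determine the threshold with its exact constant, and we prove both sides with high probability. We know of no earlier two-sided result of this kind for the phase retrieval landscape.

The mechanism is simple. Under a large background, the relevant points are $x=\sqrt{\tilde\epsilon/3}\,u$ with $\|u\|=1$. Writing $g=\langle a_r,u\rangle$, we have
$$(\langle a_r,x\rangle^2-\tilde\epsilon)^2=\tfrac{\tilde\epsilon^2}{9}\big((g^4-6g^2+3)+6\big).$$
Only the fourth Hermite polynomial appears, so the background acts as a *pure* 4-spin glass.

Our first moment exponent is of the kind found in [9, 11, 12]. We add a matching lower bound, which combines Subag's pair counts with hypercontractivity, and a transfer of both bounds to the heavy-tailed function $f$. The use of approximate critical points follows Huang and Sellke [16]. The transfer uses the Lindeberg principle [17] and the exponential mechanism of differential privacy [18].

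### 1.4 Outline of the paper

Section 2 fixes notation and Section 3 contains two deterministic lemmas. Section 4 states and proves the main theorem. Its technical ingredients are proved in Appendix A, for the measurements, and in Appendix B, for the limiting model.

## 2 Preliminaries

### 2.1 Notations

Let $A$ have rows $a_r^\top$, and put
$$\alpha=m/n,\qquad \Delta=\tfrac1mA^\top A-\mathrm{Id},\qquad Y=\tfrac1m\sum_ry_ra_ra_r^\top .$$
The unit sphere is $\mathbb S$. We write $P_u=\mathrm{Id}-uu^\top$ and $M[v]=v^\top Mv$. A *second-order point* is a critical point with positive semidefinite Hessian. Every other critical point is a strict saddle. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. For vectors and matrices, $o(\cdot)$ and $O(\cdot)$ refer to the Euclidean and operator norms.

### 2.2 Spin glass toolbox

Let $h$ be the centered Gaussian quartic form with $\mathbb Eh(x)h(x')=\langle x,x'\rangle^4/(12n)$. Put $W(u)=\nabla^2h(u)$, so that $\nabla h(u)=\frac13W(u)u$ and $h(u)=\frac1{12}W(u)[u]$. For fixed $u\in\mathbb S$, the following are independent:

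- the value $4h(u)\sim N(0,\frac4{3n})$;
- the gradient $P_u\nabla h(u)\sim N(0,\frac1{3n}P_u)$;
- the block $W(u)|_{u^\perp}$, a GOE matrix with off-diagonal variance $1/n$.

For fixed $\iota>0$, this block has an eigenvalue below $-2-\iota$ with probability at most $e^{-c(\iota)n}$.

Gaussian concentration and a net argument give an event $\mathcal R$, of probability at least $1-e^{-n}$, on which two properties hold. All derivatives of $h$ are bounded by a constant on the unit ball, and the spectral distribution of $W(u)$ tends to the semicircle law uniformly in $u\in\mathbb S$. By interlacing, the second property extends to restrictions of codimension $o(n)$.

For $t\ge2$, let $\omega(t)\ge1$ solve $\omega+1/\omega=t$. The logarithmic potential of the semicircle law is
$$\Omega(t)=\log\omega+\frac1{2\omega^2}=\min_{0<\mu\le1}\Big(\mu t-\log\mu-\frac{\mu^2}2-1\Big),\qquad \Omega'=\frac1\omega. \tag{1}$$
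We also set
$$I(\vartheta,t)=\frac12\int_t^\infty(\vartheta-\omega(s))_+\,ds,\qquad \Sigma_*=\frac{\log3-1}2 .$$
For $\nu\ge1$, integration gives
$$4\big(I(\nu,2)-\Sigma_*\big)=(\nu-2)^2+1+2\log(\nu/3). \tag{2}$$
The right side is increasing. We denote its zero by $\nu_*=1.7735\ldots$ and put $\beta_*=\sqrt2/\nu_*=0.7974\ldots$

## 3 Deterministic Guarantees

### 3.1 Mirror descent

Let $\psi(x)=\frac14\|x\|^4+\frac12\|x\|^2$ and $L=\frac1m\sum_r\|a_r\|^2(3\|a_r\|^2+\|\epsilon\|_\infty)$. Mirror descent with a fixed step $0<\gamma<1/L$ is
$$\nabla\psi(x_{k+1})=\nabla\psi(x_k)-\gamma\nabla f(x_k).$$
From [1] we use only the deterministic results of its Section 3. The function $L\psi-f$ is convex. If $A$ is injective, the iterates converge to a critical point, which is a second-order point for almost every $x_0$.

**Lemma 3.1.** *Let $V$ be open with $\inf_Vf<\inf_{\partial V}f$. If $x_0\in V$ and $f(x_0)<\inf_{\partial V}f$, then all iterates lie in $V$.*

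*Proof.* The convex function $f(x_k)+\langle\nabla f(x_k),x-x_k\rangle+\gamma^{-1}D_\psi(x,x_k)$, where $D_\psi$ is the Bregman divergence, majorizes $f$ and is minimal at $x_{k+1}$. Hence $f\le f(x_k)$ on the segment $[x_k,x_{k+1}]$, which therefore avoids $\partial V$. ∎

### 3.2 Counting minimizers by continuation

For $s\in[0,1]$, define
$$Y_s=sY+2(1-s)\bar x\bar x^\top,\qquad f_s(x)=\tfrac1{4m}\|Ax\|_4^4-\tfrac12Y_s[x].$$
Then $f_1=f-f(0)$.

**Lemma 3.2.** *Suppose that $A$ is injective and that every second-order point of every $f_s$ has a positive definite Hessian. Then $f$ has exactly two second-order points, namely its global minimizers $\pm x^\star$.*

*Proof.* The pairs $(s,x)$ with $x$ a second-order point of $f_s$ form a compact set. By the implicit function theorem, this set is a finite covering of $[0,1]$, so it suffices to count at $s=0$.

The origin is a strict saddle of $f_0$. Any other critical point $x$ has $\langle x,\bar x\rangle\neq0$ and minimizes the strictly convex function $\|A\cdot\|_4^4$ on $x+\bar x^\perp$. By homogeneity, all such points lie on one line. On this line $f_0$ has exactly two nonzero critical points, which are its global minimizers. ∎

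## 4 The Background Threshold for Gaussian Measurements

### 4.1 Main result

**Assumption 4.1.** The $a_r$ are i.i.d. $N(0,\mathrm{Id})$ and $m/(n\log n)\to\infty$. The signal and the noise are deterministic, $\tilde\epsilon\ge0$, and
$$\tilde\epsilon\sqrt{n/m}\to\beta\in[0,\infty],\qquad \max_r|\epsilon_r-\tilde\epsilon|=o\big(\sqrt{m/n}\big).$$

**Theorem 4.2.** *Suppose that Assumption 4.1 holds.*

*(i) If $\beta<\beta_*$, then w.h.p. the critical points of $f$ consist of two nondegenerate global minimizers $\pm x^\star$ and of strict saddles. Moreover, in probability,*
$$\frac{\langle x^\star,\bar x\rangle^2}{\|x^\star\|^2}\to1-\frac{\beta^2}6 .$$

*(ii) If $\beta>\beta_*$, there is $c>0$ such that, for every $\delta>0$, w.h.p. $f$ has at least $e^{cn}$ non-global local minimizers $x$ with $|\langle x,\bar x\rangle|\le\delta\|x\|$.*

**Corollary 4.3.** *If $\beta<\beta_*$, then w.h.p. mirror descent converges to $\pm x^\star$ from almost every initial point. If $\beta>\beta_*$ and $\delta>0$, then w.h.p. there is a nonempty open set of initial points from which $|\langle x_k,\bar x\rangle|\le\delta\|x_k\|$ for all $k$ and $\lim_k f(x_k)>\min f$.*

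**Remark 4.4.**

- In terms of sample size, the transition is at $m\approx1.573\,\tilde\epsilon^2n$. The noise allowed in [1] falls under $\beta=0$.
- The traps appear while the estimated direction is still accurate, since $1-\beta_*^2/6\approx0.894$. The norm is inflated: $\|x^\star\|^2=\tilde\epsilon/3+O(1)$.
- The most numerous minima of the spin glass become stable in the direction $\bar x$ only at $\beta=\sqrt2$. The true threshold is set by an exponentially small fraction of them.
- If an estimate of the background is subtracted first, the theorem applies to a nonnegative residual. It then says how accurate the calibration must be.
- We make no claim about $\beta=\beta_*$, about rates, or about the chance that a random initial point is trapped.

### 4.2 Ingredients of the proof

Put $B=\log\alpha$ and $k_0=\lfloor n/B^{3/2}\rfloor$. Let $\mathcal S$ be the family of sets of at most $k_0$ row indices, so that $\log|\mathcal S|=o(n)$. Write
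$$E_S=\mathrm{span}\{a_r:r\in S\},\qquad S(u)=\{r:|\langle a_r,u\rangle|>B\}.$$
For $u\in\mathbb S$, split
$$T(u)=\frac1m\sum_r\langle a_r,u\rangle^2a_ra_r^\top=\hat T(u)+R(u),$$
where $\hat T$ has the weights $\min(\langle a_r,u\rangle^2,B^2)$. Then $R(u)\succeq0$ and its range lies in $E_{S(u)}$. Define $\hat W(u)$ by
$$\hat T(u)=(1+\Delta[u])\mathrm{Id}+\Delta+2(uu^\top+uu^\top\Delta+\Delta uu^\top)+\sqrt{2/\alpha}\;\hat W(u). \tag{3}$$

A *field* is a bounded function on $\mathbb S\times\mathbb S$. We view $W$ as the field $W(u,v)=W(u)[v]$, and likewise $\hat W$. With $g=\langle a,u\rangle$, $g'=\langle a,v\rangle$ and $\varrho=\langle u,v\rangle$, let
$$H_{u,v}(a)=g^2g'^2-g^2-g'^2-4\varrho gg'+1+2\varrho^2 .$$
Let $\varphi_{u,v}$ be the same expression with $g,g'$ clipped to $[-B,B]$. Under the Gaussian law, $\mathbb EH_{u,v}=0$ and $\|\varphi_{u,v}-H_{u,v}\|_{L^2}\le1/\alpha$ for large $\alpha$.

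Let $\pi$ round to a nearest point of a $1/\alpha$-net $\mathcal N$ of $\mathbb S$ with $|\mathcal N|\le(3\alpha)^n$. Set
$$Z=\sum_rZ_r,\qquad Z_r(u,v)=\frac{\varphi_{\pi u,\pi v}(a_r)-\mathbb E\varphi_{\pi u,\pi v}}{\sqrt{2mn}},\qquad\text{so that}\quad\|Z_r\|_\infty\le\frac{CB^4}{\sqrt{mn}}. \tag{4}$$

**Lemma 4.5.** *The following hold w.h.p., with an absolute constant $C$.*

*(a) $\|\Delta\|\le C/\sqrt\alpha$ and $Y=\tilde\epsilon(\mathrm{Id}+\Delta)+\mathrm{Id}+2\bar x\bar x^\top+o(1)$.*

*(b) $S(u)\in\mathcal S$ for all $u\in\mathbb S$. Uniformly in $S\in\mathcal S$, the normalized projection $\bar x_S$ of $\bar x$ on $E_S^\perp$ equals $\bar x+o(1)$.*

*(c) $\|\hat W-Z\|_\infty=o(1)$ and $\|\hat W\|_\infty\le C$. In particular $\hat W(u)=\hat W(\pi u)+o(1)$ uniformly.*

A *test* is a functional $X\mapsto c+c_1X(u_1,v_1)+c_2X(u_2,v_2)$ with $|c_1|,|c_2|\le1$. A *score* is a minimum of at most $\alpha^{Cn}$ finite-valued suprema of tests. Scores are 2-Lipschitz for the sup norm.

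**Lemma 4.6.** *For fixed $\tau>0$, uniformly over scores $\Phi$ and $b\in\mathbb R$,*
$$\mathbb P(\Phi(Z)\le b)\le e^{o(n)}\big(\mathbb P(\Phi(W)\le b+\tau)+e^{-n}\big).$$
*The same holds with $-\Phi$ in place of $\Phi$.*

Both lemmas are proved in Appendix A.

We turn to the limiting model. The rows in $S(u)$ will exert an unknown force $\zeta$, for which the next definition makes room. Fix $K,\eta>0$, $\nu_->\nu_*$, and a subspace $E\perp\bar x$ of dimension at most $k_0$. Consider tuples $(u,\zeta,t,\nu)$ with $u\in\mathbb S$, $\zeta\in E$, $\|\zeta\|,|t|\le K$ and $\nu\in[\nu_-,K]$. Write
$$\theta=\langle u,\bar x\rangle,\quad q=\theta^2,\quad z=\langle\zeta,u\rangle,\quad M=t\,\mathrm{Id}+W(u)-\nu\bar x\bar x^\top,\quad q_\nu=1-\frac1{3\nu^2}.$$
The tuple is a *$\tau$-minimum* if $z\ge-\tau$ and
$$\|tu+\tfrac13W(u)u-\nu\theta\bar x+\zeta\|\le\tau, \tag{5}$$
$$M[P_uv]+3z\langle u,v\rangle^2\ge-\tau\quad\text{for all unit }v\perp E. \tag{6}$$
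It is *degenerate* if $M[v]\le\tau$ for some unit $v\perp u$. It is *bad* if it is degenerate or $|q-q_\nu|\ge\eta$.

**Proposition 4.7.** *There are $\tau,c>0$, depending only on $K,\eta,\nu_-$, such that for large $n$ a bad $\tau$-minimum exists with probability at most $e^{-cn}$.*

For the other direction, put $U_X(u)=\frac1{12}X(u,u)-\frac\nu2\langle u,\bar x\rangle^2$. Given $\delta>0$ and $e_0<e_1$, let $\Phi_u(X)$ be the supremum, over $u'\in\mathbb S$, of the tests
$$U_X(u)-U_X(u')\quad(\|u'-u\|=\delta),\qquad U_X(u')-e_1\ \text{ and }\ e_0-U_X(u')\quad(\|u'-u\|\le\delta).$$
Thus $\Phi_u(X)<0$ says that $U_X$ has a well around $u$ with values in $(e_0,e_1)$.

**Proposition 4.8.** *Let $0\le\nu<\nu_*$, and let $e_0<e_1<-\frac12$ be close enough to $-\frac12$. There is $c_0>0$ such that, for every small enough $\delta>0$, there are $c,d>0$ with the following property. If $\xi\perp\bar x$ is a unit vector and $\mathcal D$ is a $1/\alpha$-net of $\{u\in\mathbb S:u\perp\bar x,\ \langle u,\xi\rangle\ge c_0\}$, then for large $n$*
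$$\mathbb P\Big(\min_{u\in\mathcal D}\Phi_u(W)\ge-d\Big)\le e^{-cn}.$$

Both propositions are proved in Appendix B.

### 4.3 Proof of Theorem 4.2 and Corollary 4.3

We use the estimates of Lemma 4.5 throughout.

**(i)** We verify the hypothesis of Lemma 3.2, uniformly in $s$. Put $b=s\tilde\epsilon$ and $\beta_s=b/\sqrt\alpha\le1$. Then
$$Y_s=b(\mathrm{Id}+\Delta)+s\,\mathrm{Id}+2\bar x\bar x^\top+o(1),$$
so the origin is a strict saddle. A second-order point $x=\rho u$, with $\rho>0$ and $u\in\mathbb S$, satisfies
$$\rho^2T(u)u=Y_su,\qquad \nabla^2f_s(x)=3\rho^2T(u)-Y_s\succeq0 .$$
Let $S=S(u)$ and $E=E_S$. By (3), $\hat T(u)=\mathrm{Id}+2uu^\top+O(\alpha^{-1/2})$. Pairing the first relation with $u$ gives $3\rho^2\le b+C$. Testing the second on a vector orthogonal to $u$ and $E$ gives $3\rho^2\ge b-C$.

Define
$$\Lambda=3\rho^2(1+\Delta[u])-b-s,\qquad\zeta_0=\rho^2R(u)u\in E,\qquad z_0=\langle\zeta_0,u\rangle\ge0.$$
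Since $(3\rho^2-b)\Delta=o(1)$, inserting (3) yields
$$\Lambda u+\tfrac{\sqrt2\beta_s}3\hat W(u)u-2\theta\bar x+\zeta_0=o(1), \tag{7}$$
$$\nabla^2f_s(x)=\Lambda\,\mathrm{Id}+\sqrt2\beta_s\hat W(u)-2\bar x\bar x^\top+3\rho^2R(u)+6\rho^2(uu^\top+uu^\top\Delta+\Delta uu^\top)+o(1). \tag{8}$$
Both relations remain true when $\bar x$ is replaced by $\bar x_S\perp E$, and we make this replacement. For $v\perp E$ we have $R(u)v=0$, hence
$$3\rho^2R(u)[P_uv]=3z_0\langle u,v\rangle^2. \tag{9}$$
Pairing (7) with $u$, and testing (8) on a vector orthogonal to $u$ and $E$, gives
$$\Lambda+z_0=2q+O(\beta_s)+o(1),\qquad\Lambda\ge-O(\beta_s)-o(1). \tag{10}$$
Let $\beta_0>0$ be a small constant.

*Case $\beta_s\le\beta_0$.* Test (8) on $P_u\bar x$ and use (9) and (10):
$$-O(\beta_0)\le\Lambda(1-q)-2(1-q)^2+3z_0q\le-2+6q+2q^2+O(\beta_0).$$
Hence $q>1/4$. Pairing (7) with $\bar x$ now gives $\Lambda=2+O(\beta_0)$, and (10) gives $q=1-O(\beta_0)$. Since $3\rho^2\ge\Lambda-o(1)$ and $\rho^2\|\Delta\|=O(\beta_0)$, we obtain
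$$\nabla^2f_s(x)\succeq2\,\mathrm{Id}+4uu^\top-2\bar x\bar x^\top-O(\beta_0)\mathrm{Id}\succ0 .$$

*Case $\beta_s>\beta_0$.* Put $(t,\zeta)=(\Lambda,\zeta_0)/(\sqrt2\beta_s)$ and $\nu=\sqrt2/\beta_s$. By (7) and (10), these are bounded by some $K=K(\beta_0)$. Also $\nu\ge\nu_->\nu_*$ for a fixed $\nu_-$, because $\beta<\beta_*$. By (7)–(9), the tuple $(u,\zeta,t,\nu)$ is an $o(1)$-minimum for the data $(\hat W,E_S,\bar x_S)$.

Fix $\eta>0$ and take $\tau$ from Proposition 4.7. For each $S\in\mathcal S$ we build a score $\Phi_S$ from $E_S$ and $\bar x_S$. Its minimum runs over the tuples of a $1/\alpha$-net with $u\in\mathcal N$ and $z\ge-\tau$. For each tuple, take the supremum of the left side of (5) and of minus the left sides of (6). By polarization, this is a supremum of tests. If $|q-q_\nu|<\eta$, also include the test $M[v]$, and minimize over $v$ in a $1/\alpha$-net of $\mathbb S\cap u^\perp$. By construction, $\Phi_S(W)\le\tau$ implies that a bad $\tau$-minimum exists.

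Let $Z^S$ be obtained from $Z$ by resampling the rows in $S$. It has the law of $Z$ and is independent of $\Phi_S$. By (4), $\|Z^S-Z\|_\infty=o(1)$. Lemma 4.6 and Proposition 4.7, applied conditionally on the rows in $S$, give
$$\mathbb P(\Phi_S(Z^S)\le\tau/2)\le e^{-c'n}.$$
Since $|\mathcal S|=e^{o(n)}$, w.h.p. $\Phi_S(\hat W)\ge\tau/3$ for all $S\in\mathcal S$.

Now round our $o(1)$-minimum to the net, using Lemma 4.5(c). We get $|q-q_\nu|\le\eta+o(1)$, and the matrix $M$ formed with $\hat W$ satisfies $M\succeq\frac\tau4\mathrm{Id}$ on $u^\perp$. By (8), $\nabla^2f_s(x)\succeq6\rho^2uu^\top+N$, where $N$ is bounded and uniformly positive definite on $u^\perp$. In this case $\rho\to\infty$, so the Hessian is positive definite.

Lemma 3.2 therefore applies. For the correlation, take $s=1$, note that $q_\nu=1-\beta_s^2/6$, and let $\eta,\beta_0\to0$. The first claim of the corollary follows from Section 3.1.

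**(ii)** Let $\nu=\sqrt2/\beta<\nu_*$. We have $Y\succ0$ and
$$\min_{\rho\ge0}f(\rho u)=f(0)-\tfrac14e^{-J(u)},\qquad J(u)=\log T(u)[u]-2\log Y[u].$$
So local minimizers of $J$ on $\mathbb S$ give local minimizers of $f$. Define $\hat J\le J$ by using $\hat T$ in place of $T$. We have
$$\hat T(u)[u]=3+6\Delta[u]+\sqrt{2/\alpha}\,\hat W(u,u),\qquad Y[u]=\tilde\epsilon(1+\Delta[u])+1+2\theta^2+o(1).$$
On expanding the logarithms, the terms $\Delta[u]$ cancel. Thus, uniformly in $u$ and for a constant $c_n$,
$$\hat J(u)=c_n+4\sqrt{2/\alpha}\,\big(U_Z(u)+o(1)\big). \tag{11}$$

Take the parameters of Proposition 4.8, with $\delta\le c_0/2$ small and $|\mathcal D|\le(3\alpha)^n$. By Lemma 4.6, w.h.p. $\min_{\mathcal D}\Phi_u(Z)\le-d/2$. This gives a well of $\hat J$. We need one at whose center $R$ is negligible.

Put $\lambda=nB^2$, and draw $u\in\mathcal D$ with probability proportional to $e^{-\lambda\Phi_u(Z)}$. Since $\log|\mathcal D|=o(\lambda)$, w.h.p. $\Phi_u(Z)\le-d/3$. By (4), resampling one row $a_r$ changes each selection probability by a factor of at most $\exp(CB^6/\sqrt\alpha)\le2$. After resampling, the selected point is independent of $a_r$. Hence, with $g\sim N(0,1)$,
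$$\mathbb E\,R(u)[u]\le2\,\mathbb E\big[g^4\mathbf 1_{|g|>B}\big]\le\alpha^{-2}.$$
So w.h.p. $J(u)\le\hat J(u)+1/\alpha$.

By (11), $J(u)$ is then smaller than the minimum of $J$ on the boundary of the cap $\|u'-u\|\le\delta$. The minimum of $J$ over the cap is attained at an interior point $u^\circ$, and
$$J(u^\circ)\in c_n+4\sqrt{2/\alpha}\,(e_0,e_1),\qquad|\langle u^\circ,\bar x\rangle|\le\delta,\qquad\langle u^\circ,\xi\rangle\ge c_0/2 .$$
The same argument with a second interval to the left of $(e_0,e_1)$ shows that $u^\circ$ is not a global minimizer. Lemma 3.1, applied to the open cone over the cap, proves the second claim of the corollary.

Finally, draw $\xi$ uniformly from $\mathbb S\cap\bar x^\perp$, independently of $A$. Suppose that $f$ has fewer than $e^{c_0^2n/16}$ minimizers of the required kind. The conditional probability that one of their directions satisfies $\langle u^\circ,\xi\rangle\ge c_0/2$ is then at most $e^{c_0^2n/16-c_0^2(n-1)/8}\to0$. We have shown that such a direction exists w.h.p., so the supposition has probability tending to zero. ∎

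## Appendix A. Proofs for Gaussian Measurements

### A.1 Proof of Lemma 4.6

*Coupling.* Let $\mathbb W$ be an isonormal process on $L^2(N(0,\mathrm{Id}))$. We may realize $h$ as
$$h(x)=\frac1{12\sqrt{2n}}\,\mathbb W\big(\langle a,x\rangle^4-6\|x\|^2\langle a,x\rangle^2+3\|x\|^4\big).$$
Differentiating twice gives $W(u,v)=\mathbb W(H_{u,v})/\sqrt{2n}$. The Gaussian field
$$G(u,v)=\mathbb W(\varphi_{\pi u,\pi v}-\mathbb E\varphi_{\pi u,\pi v})/\sqrt{2n}$$
has the covariance of $Z$. On $\mathcal N^2$, the variance of $G-W$ is at most $1/(n\alpha^2)$. A union bound and the derivative bounds on $\mathcal R$ give $\|G-W\|_\infty=o(1)$ and $\|W\|_\infty\le C$, outside an event of probability $2e^{-n}$.

*Smoothing.* View $Z$ and $G$ as vectors indexed by $\mathcal N^2$. Round the coefficients $c_1,c_2$ of all tests to multiples of $1/\alpha$. This changes $\Phi(X)$ by at most $2\|X\|_\infty/\alpha$, which is $o(1)$ for $X=Z$, and for $X=G$ outside the event above. Each supremum becomes a maximum of at most $\alpha^{Cn}$ affine functions.

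Replace the maxima and the minimum by their log-sum-exp versions with parameter $\lambda=nB^2$. The error is $O(1/B)$. The resulting function $\tilde\Phi$ satisfies $\|D^j\tilde\Phi\|\le C\lambda^{j-1}$ for $1\le j\le3$, as a multilinear form for the sup norm. Hence
$$\Theta=\big(1+e^{\lambda(\tilde\Phi-b-\tau/2)}\big)^{-1}\qquad\text{satisfies}\qquad\|D^j\Theta\|\le C\lambda^j\,\Theta .$$
Moreover,
$$\mathbb P(\Phi(Z)\le b)\le2\,\mathbb E\Theta(Z),\qquad\mathbb E\Theta(G)\le\mathbb P(\Phi(W)\le b+\tau)+3e^{-n}.$$

*Interpolation.* Take $G$ independent of $Z$, put $X_s=\sqrt sZ+\sqrt{1-s}\,G$, and let $Z_r'$ be an independent copy of $Z_r$. Gaussian integration by parts gives
$$\frac d{ds}\mathbb E\Theta(X_s)=\frac12\sum_r\mathbb E\Big(s^{-1/2}D\Theta(X_s)(Z_r)-D^2\Theta(X_s)(Z_r',Z_r')\Big).$$
Expand both terms around $X_s-\sqrt sZ_r$, which is independent of $Z_r$. The first-order term has mean zero, and the second-order terms cancel. Since $\lambda\|Z_r\|_\infty\to0$, the function $\Theta$ varies by a bounded factor along the segment of expansion. Therefore
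$$\Big|\frac d{ds}\log\mathbb E\Theta(X_s)\Big|\le Cm\Big(\frac{\lambda B^4}{\sqrt{mn}}\Big)^3=\frac{CB^{18}}{\sqrt\alpha}\,n=o(n).$$
Integrating proves the claim. The proof for $-\Phi$ is identical. ∎

### A.2 Proof of Lemma 4.5

(a) For deterministic weights $w$, Bernstein's inequality and a net give, with probability at least $1-e^{-n}$,
$$\Big\|\frac1m\sum_rw_r(a_ra_r^\top-\mathrm{Id})\Big\|\le\frac Cm\big(\sqrt n\|w\|_2+n\|w\|_\infty\big).$$
Apply this with $w_r=1$ and with $w_r=\epsilon_r-\tilde\epsilon$. Apply it also on $\bar x^\perp$, conditionally on the weights $w_r=\langle a_r,\bar x\rangle^2$. These satisfy $\|w\|_2^2\le4m$ and $\|w\|_\infty\le3\log m=o(\alpha)$ w.h.p. For this last choice, the entry of $\frac1m\sum_rw_ra_ra_r^\top$ along $\bar x$ tends to $3$. The off-diagonal block has mean squared norm at most $15/\alpha$.

(b) Let $A_S$ be the submatrix with rows in $S$. There are at most $e^{2B(k_0+1)}$ sets of size $k_0+1$. By the Gaussian tail bound for operator norms, w.h.p. all of them satisfy
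$$\|A_S\|^2\le C\big(n+B(k_0+1)\big)<B^2(k_0+1).$$
So none is contained in any $S(u)$. Since $|\mathcal S|=e^{o(n)}$, the same tail bound gives $\|A_S\|^2\le Cn$ for all $S\in\mathcal S$. For fixed $S$ and $\iota>0$, the projection of $\bar x$ on the uniformly distributed subspace $E_S$ has norm above $\iota$ with probability at most $e^{-c\iota^2n}$. A union bound completes (b).

(c) By (3), $\sqrt{2mn}\,\hat W(u,v)$ is the sum of the $H_{u,v}(a_r)$, with $g^2g'^2$ replaced by $\min(g^2,B^2)g'^2$. Such a summand differs from $\varphi_{u,v}(a_r)$ only for $r\in S(u)\cup S(v)$, and then by at most $CB^2(g^2+g'^2)$. Since $\|A_S\|^2\le Cn$ on $\mathcal S$, the total error after normalization is $O(B^2/\sqrt\alpha)$.

The function $\varphi$ is $CB^3$-Lipschitz in $(g,g',\varrho)$, and $\|A\|\le2\sqrt m$. So rounding $u$ and $v$ costs $O(B^3/\sqrt\alpha)$. Centering costs $O(1/\sqrt\alpha)$. This proves the first claim. The bound on $\|\hat W\|_\infty$ follows from Lemma 4.6, applied to the score $-\max_{\mathcal N^2}|X|$. ∎

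## Appendix B. Landscape of the Limiting Model

### B.1 Warm up: stability in the direction of the spike

The rate in the next lemma is that of [13]. We need it conditionally on a minor.

**Lemma B.1.** *Let $t>2$. Let $N$ be deterministic symmetric matrices of size $n-o(n)$ whose spectral distribution tends to the semicircle law, with $c\,\mathrm{Id}\preceq t\,\mathrm{Id}+N\preceq C\,\mathrm{Id}$. Let $g\sim N(0,\mathrm{Id}/n)$ and $w\sim N(0,2/n)$ be independent. Then*
$$\mathbb P\left(\begin{pmatrix}t-\vartheta+w&g^\top\\ g&t\,\mathrm{Id}+N\end{pmatrix}\succeq0\right)\le e^{-nI(\vartheta,t)+o(n)},$$
*with equality if $\vartheta>\omega(t)$.*

*Proof.* We may assume $\vartheta>\omega(t)$, since otherwise $I=0$. The event is $X\le t-\vartheta$, where $X=g^\top(t\,\mathrm{Id}+N)^{-1}g-w$. For $s\ge0$,
$$\frac1n\log\mathbb Ee^{-ns(X-t+\vartheta)/2}\to\frac{s(t-\vartheta)}2+\frac{s^2}4-\frac{\Omega(t+s)-\Omega(t)}2=-\frac12\int_t^{t+s}(\vartheta-\omega).$$
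Choosing $\omega(t+s)=\vartheta$ gives the upper bound. Under the tilted Gaussian law, $X$ has variance $O(1/n)$ and mean $t-\omega(t+s)+o(1)$. Tilting with a slightly larger $s$ gives the lower bound. ∎

### B.2 Proof of Proposition 4.7

*Step 1: discretization.* Let $\kappa>0$ be small and $\tau=\kappa^5$. We write $o_\kappa(1)$ for quantities that vanish when $n\to\infty$ and then $\kappa\to0$. A $\tau$-net for $(\zeta,\nu)$ has $e^{o(n)}$ points. We may therefore fix $(\zeta,\nu)$, provided we replace $\tau$ by $\kappa^4$ and $\eta$ by $\eta/2$.

Work on $\mathcal R$. Condition (6), on the orthogonal complement of $u$, $\bar x$ and $E$, forces $t\ge2-\kappa$. Round each of $t,q,z$ by at most $2\kappa$ to a finite grid in $[2,\infty)\times[0,1)\times[0,\infty)$, so that the new $q$ is at most $\max(\theta^2-\kappa,0)$. It suffices to treat one grid point, which we again call $(t,q,z)$.

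*Step 2: a volume bound.* Let $\Gamma(u)=P_u(\nabla h(u)-\nu\langle u,\bar x\rangle\bar x+\zeta)$. At a $\kappa^4$-minimum $u$, we have $\|\Gamma(u)\|\le\kappa^4$ and $D\Gamma(u)=M_\perp+O(\kappa^4)$. Here $M_\perp=M|_{u^\perp}$ is formed before rounding $t$. Consider the points
$$u'=w+\sqrt{1-\|w\|^2}\,u,\qquad w\perp u,\quad\|(|M_\perp|+\kappa\,\mathrm{Id})w\|\le\kappa^3 .$$
Let $V_\kappa$ be the volume of a ball of radius $\kappa^3$ in $\mathbb R^{n-1}$. These points fill an area of at least
$$V_\kappa/\det(|M_\perp|+\kappa\,\mathrm{Id})\ge V_\kappa\,e^{-n(\Omega(t)+o_\kappa(1))}. \tag{12}$$
Since $\|w\|\le\kappa^2$, they lie in the deterministic set
$$q\le\langle u',\bar x\rangle^2\le q+3\kappa,\qquad|\langle\zeta,u'\rangle-z|\le3\kappa,$$
whose area is at most $(2\pi e(1-q)/n)^{n/2}e^{o(n)}$. By Taylor's formula, they also satisfy three conditions:

(a) $\|\Gamma(u')\|\le\kappa^3(1+C\kappa)$.

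(b) $|4h(u')+t-\nu q+z|\le C\kappa$.

(c) The block $W(u')|_{u'^\perp}$ has the spectral properties guaranteed by $\mathcal R$ and satisfies (6) with tolerance $C\kappa$. If $u$ is degenerate, so is $u'$, with tolerance $C\kappa$.

At a fixed $u'$, these conditions concern independent variables. Since $\zeta\perp\bar x$,
$$\|P_{u'}(\nu\langle u',\bar x\rangle\bar x-\zeta)\|^2\ge\nu^2q(1-q)+2\nu qz-C\kappa .$$
So (a) and (b) hold together with probability at most
$$V_\kappa\Big(\frac{3n}{2\pi}\Big)^{n/2}\exp\Big(-n\Big[\tfrac32\nu^2q(1-q)+3\nu qz+\tfrac38(t-\nu q+z)^2-o_\kappa(1)\Big]\Big).$$
Suppose that (c) has probability at most $e^{-n(\chi-o_\kappa(1))}$. Apply Markov's inequality to the area of the set where (a)–(c) hold, and use (12), $t\ge2$ and $z\ge0$. The probability that $\mathcal R$ holds and a bad minimum exists at this grid point is at most
$$\exp\Big(n\big[\Sigma(t,q)-\tfrac32z-\chi+o_\kappa(1)\big]\Big), \tag{13}$$
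where
$$\Sigma(t,q)=\tfrac12+\tfrac12\log\big(3(1-q)\big)+\Omega(t)-\tfrac32\nu^2q(1-q)-\tfrac38(t-\nu q)^2 .$$

*Step 3: the exponent is negative.* Recall that $\nu>\nu_*>7/4$, and put $p=3(1-q)$. By (1) and completing the square, for every $0<\mu\le1$,
$$\Sigma(t,q)\le-\tfrac12+\tfrac12\log\frac p{\mu^2}+\frac{\mu^2}6-\tfrac12\nu^2qp+\mu\nu q-\tfrac38\big(t-\nu q-\tfrac43\mu\big)^2. \tag{14}$$

**Region $q\le1/3$.** Use $\Omega(t)\le t-\frac32$, the tangent bound $\frac38(t-\nu q)^2\ge\frac32+\frac32(t-2-\nu q)$, and $\nu(1-q)\ge1$. They give
$$\Sigma(t,q)\le\Sigma_*-\frac q2-\frac{t-2}2 .$$
Let $F$ be the orthogonal complement of $u'$, $\bar x$ and $E$, and let $e=P_{u'}\bar x/\|P_{u'}\bar x\|$. Applying (6) to $v\in F+\mathbb R\bar x$ gives
$$(t+C\kappa)\mathrm{Id}+W(u')-\vartheta ee^\top\succeq0\ \text{ on }\mathbb Re\oplus F,\qquad\vartheta=\nu(1-q)-\tfrac32z .$$
Condition on the block $W(u')|_F$ and apply Lemma B.1 at $t+(C+1)\kappa$. This shows that we may take $\chi=I(\vartheta,t)$.

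The function $I$ is nondecreasing in $\vartheta$. For $\vartheta\le2$, it is $\frac14$-Lipschitz in $\vartheta$ and $\frac12$-Lipschitz in $t$. With $\nu'=\min(\nu_-,2)$, this gives
$$\chi\ge I(\nu',2)-\frac{t-2}2-\frac q2-\frac38z .$$
So the exponent in (13) is at most $\Sigma_*-I(\nu',2)+o_\kappa(1)$, and $\Sigma_*-I(\nu',2)<0$ by (2).

**Region $1/3\le q\le2/3$.** Here $p\in[1,2]$. Taking $\mu=1$ in (14) gives
$$\Sigma(t,q)\le-\tfrac13+\tfrac{p-1}2-\big(1-\tfrac p3\big)\big(\tfrac32p-\tfrac74\big).$$
The right side is convex in $p$, with values $-\frac16$ and $-\frac14$ at the endpoints. So $\chi=0$ suffices.

**Region $q\ge2/3$.** Taking $\mu=\sqrt p$ in (14) gives
$$\Sigma(t,q)\le-\tfrac q2\big(1-\nu\sqrt p\big)^2-\tfrac38\big(t-\nu q-\tfrac43\sqrt p\big)^2 .$$
The right side vanishes only at $q=q_\nu$, $t=\nu+1/\nu$. At that point,
$$t-\nu(1-q)=\nu+\frac2{3\nu}>2.13 .$$
Take a neighborhood of this point, of size independent of $\kappa$ and $\nu$, on which $|q-q_\nu|<\eta/4$ and $t-\nu(1-q)\ge2.1$. Outside it, $\Sigma$ is uniformly negative. Inside it, a bad minimum must be degenerate. Then $W(u')|_{u'^\perp}$ has an eigenvalue below $-2.1+C\kappa$, so we may take for $\chi$ a positive absolute constant.

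In every region, $\Sigma-\frac32z-\chi$ is below a negative constant independent of $\kappa$. Choosing $\kappa$ small completes the proof. ∎

### B.3 Proof of Proposition 4.8

For $u\perp\bar x$, expand
$$h(u+s\bar x)=h_4(u)+sh_3(u)+\tfrac{s^2}2h_2(u)+O(s^3).$$
The forms $h_4,h_3,h_2$ are independent. With $\varrho=\langle u,u'\rangle$, their covariances are $\varrho^4/(12n)$, $\varrho^3/(3n)$ and $2\varrho^2/n$.

Put $\sigma(t)=\Sigma(t,0)$. This function decreases on $[2,\infty)$ and $\sigma(2)=\Sigma_*$. Fix $\nu_1\in(\max(\nu,1),\nu_*)$, and choose $2<t'<t_0<t_1$ with $[-t_1/4,-t_0/4]\subset(e_0,e_1)$. Since $e_0$ is close to $-\frac12$, the number $t_1$ is close to $2$. By (2), we may therefore assume
$$\omega(t_1)<\nu_1,\qquad\sigma(t_1)>I(\nu_1,2),\qquad\tfrac34(t_1^2-4)\le2\big(\Sigma_*-I(\nu_1,2)\big). \tag{15}$$

*Step 1: critical points on the equator.* Let $\mathcal C$ be the set of critical points of $h_4$ on $\mathbb S\cap\bar x^\perp$ with $-4h_4(u)\in(t_0,t_1)$. We use two results of Subag [14], whose energy variable equals $-\sqrt3\,t/2$.

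- By Corollary 2 and Theorem 10 there, w.h.p. $|\mathcal C|=e^{n\sigma(t_0)+o(n)}$.
- By Theorem 5 and Lemma 6(1) there, the expected number of pairs in $\mathcal C^2$ with overlap in an open interval $\mathcal J\subset(-1,1)$ is at most $\exp\big(n[2\sigma(t_0)+\sup_{\varrho\in\mathcal J}Q_{t_1}(\varrho^2)+o(1)]\big)$.

Here
$$Q_t(p)=-\tfrac12\log(1+p+p^2)+\frac{3t^2}4\,\frac{p^2}{1+4p+p^2}.$$
This is formula (2.5) of [14] for the 4-spin model at equal energies. Indeed, the conditional covariance $\Sigma_U$ in that formula has the eigenvalue $1+p^2-4p^3/(1+4p)$ on the vector $(1,1)$, where $p=\varrho^2$.

Discard the points at which $\nabla^2h_4(u)$, restricted to the tangent space, has an eigenvalue below $-(2+t')/2$. To count them, insert this event in the Kac–Rice formula and apply Cauchy–Schwarz. Its probability is $e^{-cn}$, and the squared determinant has mean at most $e^{2n\Omega(t)+o(n)}$. So the expected number of discarded points is at most $e^{n(\sigma(t_0)-c')}$, and both counts hold for the remaining set, which we still call $\mathcal C$.

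We now condition on $h_4$. W.h.p. it has the properties defining $\mathcal R$ and obeys the first count. By Markov's inequality over a fine partition of the overlaps, it also obeys the pair bounds up to a factor $e^{o(n)}$.

*Step 2: stable points.* Call $u\in\mathcal C$ *stable* if
$$|h_3(u)|\le n^{-1/4}\qquad\text{and}\qquad t'\,\mathrm{Id}+W(u)-\nu_1\bar x\bar x^\top\succeq0\ \text{ on }u^\perp .$$
The second event is that of Lemma B.1, with $w=h_2(u)$ and $g=P_u\nabla h_3(u)$. These variables are independent of $h_3(u)$. So each point is stable with probability $e^{-nI_1+o(n)}$, where $I_1=I(\nu_1,t')\le I(\nu_1,2)$.

Take $u'\neq\pm u$, and put $p=\langle u,u'\rangle^2$ and $F=\{u,u',\bar x\}^\perp$. Stability of $u$ implies the same matrix inequality on $\mathbb R\bar x\oplus F$. By Lemma B.1, this weaker event still has probability $e^{-nI_1+o(n)}$. It depends only on $h_2(u)$ and on the projection of $\nabla h_3(u)$ on $F$. This Gaussian vector and its counterpart at $u'$ have correlation $p$, coordinate by coordinate.

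For events $\mathcal A,\mathcal A'$ depending on two such vectors, Gaussian hypercontractivity [19, §11.1] states that
$$\mathbb P(\mathcal A\cap\mathcal A')\le\big(\mathbb P(\mathcal A)\,\mathbb P(\mathcal A')\big)^{1/(1+p)}.$$
Hence
$$\mathbb P(u\text{ and }u'\text{ are stable})\le\exp\Big(-\frac{2nI_1}{1+p}+o(n)\Big). \tag{16}$$

*Step 3: the second moment.* We claim that
$$D(p):=Q_2(p)+\frac{2\Sigma_*\,p}{1+p}\le0\quad\text{on }[0,1]. \tag{17}$$
We have $D(0)=D(1)=0$, and differentiation gives
$$(1+p)^2D'(p)=2\Sigma_*-\frac{1+2p}{1+4p+p^2}\cdot\frac{(1-p)^2(1-p^2)^2}{2(1+p+p^2)(1+4p+p^2)} .$$
Both fractions are nonnegative and decreasing. So $D$ first decreases and then increases, which proves (17).

Since $p^2/(1+4p+p^2)\le p/(1+p)$, (15) and (17) imply
$$Q_{t_1}(p)+\frac{2I_1p}{1+p}\le0\quad\text{on }[0,1].$$
Let $\mathcal Z$ be the number of stable points. By (16) and the pair bounds, the pairs with $u'\neq\pm u$ contribute at most $e^{2n(\sigma(t_0)-I_1)+o(n)}$ to $\mathbb E\mathcal Z^2$. The pairs with $u'=\pm u$ obey the same bound, because $\sigma(t_0)>I_1$. Also $\mathbb E\mathcal Z=e^{n(\sigma(t_0)-I_1)+o(n)}$. By the Paley–Zygmund inequality, $\mathcal Z\ge e^{cn}$ with probability at least $e^{-o(n)}$. Removing the conditioning and intersecting with $\mathcal R$ preserves this bound.

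*Step 4: from stable points to wells.* At the points of $\mathcal C$, the spherical Hessian of $h_4$ is at least $(t_0-t')\mathrm{Id}$. Its third derivatives are bounded, so these points are separated by a constant distance. Let $\xi\perp\bar x$ be an independent uniform unit vector. By Sudakov's minoration and concentration on the sphere, some stable point has $\langle u,\xi\rangle\ge c_0$ with conditional probability at least $\frac12$, for a constant $c_0>0$. By rotation invariance, for each fixed $\xi$, such a point exists and $\mathcal R$ holds with probability at least $e^{-o(n)}$.

At a stable point, the function $U_W=h-\frac\nu2\langle\cdot,\bar x\rangle^2$ has spherical gradient $o(1)$ on $\mathbb S$. Its spherical Hessian is at least $(t_0-t')\mathrm{Id}$, and its value lies in $(-t_1/4,-t_0/4)$. For small $\delta$, Taylor's formula gives
$$\Phi_u(W)\le-3d,\qquad d=(t_0-t')\delta^2/12 .$$
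Rounding $u$ to $\mathcal D$ costs $o(1)$. Thus $\min_{\mathcal D}\Phi_u(W)\le-2d$ with probability at least $e^{-o(n)}$.

This minimum is an $n^{-1/2}$-Lipschitz function of the standard Gaussian coefficients of $h$. By Gaussian concentration, its median is at most $-2d+o(1)$, and it is at least $-d$ with probability at most $e^{-cn}$. ∎
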